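# Exponential Weights Beyond the Hypercube: How Much Must the Prior Know?

Claude

*Autonomous unpublished manuscript*

**Abstract.** On the full hypercube, exponential weights, Follow The Perturbed Leader (FTPL) and Online Mirror Descent (OMD) coincide and have optimal regret. On general subsets of $\{0,1\}^n$, exponential weights is suboptimal. We determine how far a better prior can repair this. The prior may be any random function on the decision set. It may also depend on past losses, provided that it carries at most $b$ nats of information about them per round.

Under $L_\infty$ losses, for $b\le n$ and $T\ge\sqrt n$, we prove that the best worst-case regret is
$$\Theta\Big(n\sqrt T\,\big(\tfrac{n}{1+b}\big)^{1/4}\Big).$$
Matching OMD therefore takes $\Omega(n)$ nats, the same order as naming the action outright. In particular, no rule for choosing among $2^{o(n)}$ learners with loss-independent priors or perturbations is minimax optimal. We also show that, for every finite decision set $\mathcal K$ and every norm, $b$ nats bring exponential weights within a factor $O(\sqrt{1+\log|\mathcal K|/(1+b)})$ of the OMD bound. This factor is tight up to $\sqrt{\log\log|\mathcal K|}$.

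## 1 Introduction

A player is given a decision set $\mathcal K\subseteq\{0,1\}^n$. In each round $t=1,\dots,T$, it picks $X_t\in\mathcal K$, pays $X_t^\top l_t$, and observes $l_t$. The losses are fixed in advance and satisfy the $L_\infty$ assumption $\|l_t\|_\infty\le1$. With $L_t=l_1+\dots+l_t$, the regret is
$$\mathcal R_T=\sum_{t=1}^TX_t^\top l_t-\min_{X\in\mathcal K}X^\top L_T .$$

Three strategies are standard:

1. Exponential weights samples $X$ with probability proportional to $w(X)e^{-\eta X^\top L_{t-1}}$. With a uniform prior $w$, it is called Exp2.
2. FTPL adds noise to the cumulative losses and plays a minimizer.
3. OMD, or Follow The Regularized Leader (FTRL), computes a point of $\operatorname{conv}\mathcal K$ and plays a random action with that mean.

Putta and Shetty (2018) showed that the three coincide on $\mathcal K=\{0,1\}^n$, where they attain the optimal regret $\Theta(n\sqrt T)$. They remarked that such a coincidence is rare. Indeed, OMD keeps the bound $O(n\sqrt T)$ on every $\mathcal K$, whereas Exp2 can have regret $\Omega(n^{3/2}\sqrt T)$ (Audibert et al., 2013).

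That lower bound concerns one prior and a constant learning rate. One could instead design the prior for $\mathcal K$, randomize it, tune it during play, or run many versions under a master algorithm. The following definition covers all of these remedies. Here $I$ denotes mutual information, and logarithms are natural.

**Definition 1.** A *perturbed leader* draws in round $t$ a function $\xi_t:\mathcal K\to\mathbb R$, using its own randomness and the past losses. It plays
$$X_t\in\arg\max_{X\in\mathcal K}\ \big[\xi_t(X)-X^\top L_{t-1}\big],$$
breaking ties in any way. It is *$b$-informed* if, for every random loss sequence independent of the player's randomness,
$$\frac1T\sum_{t=1}^TI(\xi_t;\,l_1,\dots,l_{t-1})\le b .$$

The function $\xi_t$ plays the role of a log-prior, and it need not be linear. Exponential weights with any loss-independent prior is $0$-informed, and so is FTPL with any loss-independent noise. At the other extreme, every algorithm can be written as a $\log|\mathcal K|$-informed leader.

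### 1.1 Our Contributions

Our main result gives the optimal regret at every level of information.

**Proposition 2.** For all $n,T\ge1$ and $b\ge0$,
$$\max_{\mathcal K\subseteq\{0,1\}^n}\ \inf_{b\text{-informed}}\ \sup_{l_1,\dots,l_T}\mathbb E[\mathcal R_T]=\Theta\Big(n\min\Big\{T,\ \sqrt T\Big(1+\frac n{1+b}\Big)^{1/4}\Big\}\Big),$$
with absolute constants. The upper bound is attained in polynomial time with a linear optimization oracle.

The table shows the resulting rates for large $T$.

| Algorithms | Worst-case regret under $L_\infty$ |
|---|---|
| Exp2 (known) | $\Theta(n^{3/2}\sqrt T)$ |
| Best loss-independent random prior | $\Theta(n^{5/4}\sqrt T)$ |
| Best $b$-informed prior, $1\le b\le n$ | $\Theta(n^{5/4}b^{-1/4}\sqrt T)$ |
| All algorithms (known) | $\Theta(n\sqrt T)$ |

Our second result replaces the dimension by the number of actions, and it holds for every norm.

**Proposition 3.** Let $\mathcal K\subset\mathbb R^n$ be finite. Suppose that $\operatorname{conv}\mathcal K$ has a continuous regularizer of range $D$ that is $1$-strongly convex in some norm, and that the losses have dual norm at most $1$. Then some $b$-informed leader has regret
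$$O\Big(\sqrt{DT}\cdot\sqrt{1+\tfrac{\log|\mathcal K|}{1+b}}\Big).$$
In the worst case, this cannot be improved by more than a factor $O(\sqrt{\log\log|\mathcal K|})$.

Proposition 2 follows from Theorems 5 and 7 and the trivial bound $\mathcal R_T\le nT$. Proposition 3 follows from Theorems 6 and 8. Section 7 proves the equivalences and upper bounds, and the appendix proves the lower bounds.

### 1.2 Relation to Previous Works

The gap between exponential weights and mirror descent was studied by Koolen et al. (2010) and Audibert et al. (2013). If the total loss of each action is bounded instead of each coordinate, Exp2 is nearly optimal on all $0/1$ sets (Fan et al., 2025). Van der Hoeven et al. (2018) recover mirror descent from exponential weights with priors on the ambient space. Our priors live on the actions.

Linear FTPL (Kalai and Vempala, 2005) was analyzed by Abernethy et al. (2014), Cohen and Hazan (2015), and Neu and Bartók (2016). Gaussian noise is known to lose at most a factor of order $n^{1/4}$ (Hazan, 2016), which gives our upper bound at $b=0$. The same factor appears in randomized smoothing (Duchi et al., 2012).

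Richer noise has also been used. Dudík et al. (2017) perturb through auxiliary features, and the preprint arXiv:2612.49037 studies anisotropic Gaussians. Wei (2026) uses adaptive perturbations for linear bandits after identifying an obstacle for fixed ones. Hofbauer and Sandholm (2002) showed that some regularizers have no exact perturbation form. We know of no earlier result that quantifies the regret cost for arbitrary nonlinear, loss-dependent perturbations.

Two ideas in the lower bounds are borrowed. Controlling an adaptive choice by mutual information follows Russo and Zou (2016) and Xu and Raginsky (2017). Comparing the fluctuations of two phases recalls the argument of Imry and Ma (1975) and Aizenman and Wehr (1990). The inner loop of our first algorithm is a stochastic Frank–Wolfe iteration.

## 2 Algorithms and Equivalences

### 2.1 Equivalence of Priors and Perturbations

**Theorem 4.**

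1. Exponential weights with positive priors $w_t$ and rates $\eta_t>0$ is a perturbed leader. Its perturbation carries no more information about the losses than $(w_t,\eta_t)$ does.
2. A perturbed leader with unique maximizers is the limit, as $\eta\to\infty$, of exponential weights with prior $e^{\eta\xi_t}$ and rate $\eta$.
3. Every algorithm is equivalent to a $\log|\mathcal K|$-informed leader.
4. Suppose that in each round $M$ perturbations are drawn, jointly independent of the losses, and an arbitrary rule selects the one whose leader is played. Such an *$M$-ensemble* is $\log M$-informed.

An algorithm may have several representations as a perturbed leader. Our lower bounds apply to all of them.

### 2.2 ShiftLeader

The first algorithm is Gaussian FTPL with a small shift that pushes against its own mean action. Let $\bar x=(\frac12,\dots,\frac12)$.

> **Algorithm:** ShiftLeader
>
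> **Parameters:** noise scale $\sigma$, shift $\kappa$, number of iterations $k$
>
> The routine $\mathrm{Lead}_t(y)$ draws a fresh $g\sim N(0,I_n)$ and returns
> $$\arg\max_{X\in\mathcal K}X^\top\big(\sigma g-\kappa(y-\bar x)-L_{t-1}\big).$$
> For each round $t$:
> 1. Set $y_1=\bar x$. For $j=1,\dots,k$, set $y_{j+1}=(1-\frac1j)y_j+\frac1j\mathrm{Lead}_t(y_j)$.
> 2. Play $X_t=\mathrm{Lead}_t(y_{k+1})$ and observe $l_t$.

**Theorem 5.** Let $1\le b\le n$. With $\sigma=\sqrt T(n/b)^{1/4}$, $\kappa=\sqrt T(b/n)^{1/4}$ and $k=nT$, ShiftLeader is $b$-informed and
$$\mathbb E[\mathcal R_T]\le3n\sqrt T\,(n/b)^{1/4}.$$
With $\kappa=0$ and $\sigma=n^{1/4}\sqrt T$, it is $0$-informed and $\mathbb E[\mathcal R_T]\le n^{5/4}\sqrt T$.

### 2.3 TiltExp

The second algorithm corrects Exp2 using a regularizer $R$. For a distribution $q$ on $\mathcal K$, let $\bar q$ denote its mean.

> **Algorithm:** TiltExp
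>
> **Parameters:** learning rate $\eta$, weight $\kappa$, regularizer $R$
>
> For each round $t$:
> 1. Let $p_t(X)\propto e^{-\eta X^\top L_{t-1}}$.
> 2. Let $q_t$ minimize $\frac1\eta\mathrm{KL}(q\|p_t)+\kappa R(\bar q)$.
> 3. Play $X_t\sim q_t$ and observe $l_t$.

**Theorem 6.** Assume the setting of Proposition 3, with $|\mathcal K|\ge2$. For $b>0$, take $\kappa=\sqrt{T/(D(1+\log|\mathcal K|/b))}$ and $\eta=b/(\kappa D)$. Then TiltExp is equivalent to a $b$-informed leader, and
$$\mathbb E[\mathcal R_T]\le2\sqrt{DT\,(1+\log|\mathcal K|/b)} .$$
Exp2 itself is $0$-informed and, suitably tuned, has regret at most $2\sqrt{DT\log|\mathcal K|}$.

## 3 Comparison of the Two Rates

This section is informal. Suppose that two distant groups of actions are nearly tied. As the losses tilt, OMD moves between the groups gradually. A leader jumps, and it does well only if the location of the jump varies widely. If the groups are known in advance, a prior can arrange this by giving one group a large random bonus.

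Our lower bounds encode the groups in the losses, so the prior cannot know them in advance. They also keep small departures from each group cheap. The best perturbed value in a group is then a Lipschitz function of the hidden variable, however irregular $\xi_t$ is. By concentration and symmetry, the two groups receive almost the same value.

Information lets the player select a rare perturbation. With Gaussian tails, $b$ nats buy about $\sqrt b$ standard deviations. With Gumbel tails, they buy about $b$. Tuning takes a square root, which gives the factors $b^{-1/4}$ and $b^{-1/2}$.

## 4 Lower Bounds

**Theorem 7.** For every $n$ there is a set $\mathcal K\subseteq\{0,1\}^n$ such that, for all $T$ and $b$, every $b$-informed leader has an $L_\infty$ loss sequence with
$$\mathbb E[\mathcal R_T]=\Omega\Big(n\min\Big\{T,\ \sqrt T\Big(1+\frac n{1+b}\Big)^{1/4}\Big\}\Big).$$

The set consists of the cuts of a cubic expander. In the next theorem the dimension is large, and no loss-independent prior beats Exp2 by more than a constant factor.

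**Theorem 8.** For every $m\ge2$ there is a set $\mathcal K$ of $(2m^2)^m$ binary vectors, each with $m+1$ ones, such that:

1. It has a regularizer of range $D=O(m^2\log m)$ that is $1$-strongly convex in $\|\cdot\|_1$.
2. For $T\ge m^2\log|\mathcal K|$, every $b$-informed leader has an $L_\infty$ loss sequence with
$$\mathbb E[\mathcal R_T]=\Omega\Big(m\sqrt{T\big(1+\tfrac{\log|\mathcal K|}{1+b}\big)}\Big).$$

The following consequence can be stated without reference to information.

**Corollary 9.** Let $T\ge\sqrt n$ and $2\le M\le e^n$. On the set of Theorem 7, every $M$-ensemble has worst-case regret $\Omega(n\sqrt T(n/\log M)^{1/4})$. If $M\ge16T^4$, an $M$-ensemble attains this order on every $\mathcal K\subseteq\{0,1\}^n$.

## 5 The $\{-1,+1\}^n$ Hypercube and the Sphere

The map $X\mapsto2X-\mathbf 1$ doubles all loss differences, so Proposition 2 also holds for subsets of $\{-1,+1\}^n$.

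The lower bound extends to online eigenvector computation. There the actions are $vv^\top$ for unit vectors $v\in\mathbb R^d$, and the losses are symmetric matrices of operator norm at most $1$. Matrix mirror descent has regret $O(\sqrt{T\log d})$ (Warmuth and Kuzmin, 2006).

**Theorem 10.** For $d\ge3$, every $b$-informed leader with continuous perturbations has worst-case regret $\Omega(\min\{T,\sqrt T(d/(1+b))^{1/4}\})$ on this problem.

## 6 Conclusions

On the full hypercube, exponential weights matches mirror descent with a prior that knows nothing about the losses. On general subsets the prior needs $\Theta(n)$ nats, and Proposition 2 gives the price of having fewer.

Three questions remain. Proposition 3 has a $\sqrt{\log\log|\mathcal K|}$ gap. The set in Theorem 8 has dimension exponential in its sparsity, and we do not know the exact rate for sparse sets of polynomial dimension. Finally, we have treated only full information.

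## 7 Proofs

We use two standard facts. First, for any fixed law $Q$,
$$I(\xi;l)\le\sup_l\mathrm{KL}(P_{\xi\mid l}\,\|\,Q).\tag{1}$$

**Lemma 11** (see Shalev-Shwartz, 2012, Lemmas 2.3 and 2.10). Let $\Gamma$ be a closed convex function of range at most $\rho$ on $\operatorname{conv}\mathcal K$. Let $R$ be continuous and $1$-strongly convex, with range at most $D$. Suppose that $x_t$ minimizes $x^\top L_{t-1}+\Gamma(x)+\kappa R(x)$. Then for every $X\in\mathcal K$,
$$\sum_tl_t^\top(x_t-X)\le\rho+\kappa D+\sum_tl_t^\top(x_t-x_{t+1}).$$
If $\kappa>0$, then also $l_t^\top(x_t-x_{t+1})\le\|l_t\|_*^2/\kappa$.

### 7.1 Equivalences

*Proof of Theorem 4.* Let $\gamma(X)$ be independent standard Gumbel variables. For any $f$, the maximizer of $f+\gamma$ has law proportional to $e^f$. Taking $\xi_t=(\log w_t+\gamma)/\eta_t$ and applying data processing proves part 1.

Part 2 holds because the distribution proportional to $e^{\eta f}$ concentrates on the maximizer of $f$.

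For part 3, simulate the algorithm to obtain $X_t$ and set $\xi_t(X)=(nT+1)\mathbf 1\{X=X_t\}$. This perturbation takes only $|\mathcal K|$ values.

For part 4, let $\Xi$ be the list of perturbations and $j$ the selected index. Since $\Xi$ is independent of the losses $l$,
$$I(\xi_t;l)\le I(\Xi,j;l)=I(j;l\mid\Xi)\le\log M.\qquad\blacksquare$$

### 7.2 ShiftLeader Regret Proof

*Proof of Theorem 5.* Given $y=y_{k+1}\in[0,1]^n$, the perturbation is linear, with coefficients distributed as $N(-\kappa(y-\bar x),\sigma^2I_n)$. Its divergence from $N(0,\sigma^2I_n)$ is at most $\kappa^2n/(8\sigma^2)$. Convexity of KL and (1) give both information bounds.

Define $\Psi(\theta)=\mathbb E\max_{X\in\mathcal K}X^\top(\theta+\sigma g)$. This function is convex and smooth, and its gradient is the mean maximizer. Also
$$0\le\Psi(\theta)-\max_XX^\top\theta\le\sigma\,\mathbb E\max_XX^\top g\le\sigma n/2 .$$
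Its conjugate $\Gamma=\Psi^*$ therefore has domain $\operatorname{conv}\mathcal K$ and range at most $\sigma n/2$.

Apply Lemma 11 with $R(x)=\frac12\|x-\bar x\|_2^2$ and $D=n/8$. The optimality condition for $x_t$ reads
$$x_t=\mu_t(x_t),\qquad\text{where }\ \mu_t(y)=\nabla\Psi\big(-L_{t-1}-\kappa(y-\bar x)\big)=\mathbb E[\mathrm{Lead}_t(y)] .$$

Gaussians with covariance $\sigma^2I_n$ and means $\theta,\theta'$ are at total variation distance at most $\|\theta-\theta'\|_2/(2\sigma)$. Since $l_t^\top X$ varies by at most $n$ over $\mathcal K$,
$$\big|l_t^\top(\nabla\Psi(\theta)-\nabla\Psi(\theta'))\big|\le\frac{n\|\theta-\theta'\|_2}{2\sigma}.\tag{2}$$

If $\kappa=0$, then $\mathbb E[X_t]=x_t$. Lemma 11 and (2) bound the regret by $\sigma n/2+Tn^{3/2}/(2\sigma)=n^{5/4}\sqrt T$.

Now let $\kappa>0$. By Lemma 11, the sequence $x_t$ has regret at most
$$\frac{\sigma n}2+\frac{\kappa n}8+\frac{nT}\kappa\le2\sigma n .$$
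It remains to compare $X_t$ with $x_t$. Put $e_j=y_j-x_t$, so that
$$je_{j+1}=(j-1)e_j+\big(\mathrm{Lead}_t(y_j)-x_t\big).$$
Monotonicity of $\nabla\Psi$ gives $e_j^\top(\mu_t(y_j)-\mu_t(x_t))\le0$. Hence
$$\mathbb E\|je_{j+1}\|_2^2\le\mathbb E\|(j-1)e_j\|_2^2+n,$$
and so $\mathbb E\|e_{k+1}\|_2^2\le n/k$. By (2), the extra regret is at most
$$T\cdot\frac{n\kappa}{2\sigma}\sqrt{\frac nk}\le\frac{n\sqrt T}2\le\sigma n.\qquad\blacksquare$$

### 7.3 TiltExp Regret Proof

*Proof of Theorem 6.* Comparing $q_t$ with the candidate $q=p_t$ gives $\mathrm{KL}(q_t\|p_t)\le\eta\kappa D=b$.

Let $Q$ be the law of $\gamma/\eta$, where $\gamma$ has independent standard Gumbel entries. Under $Q$, the leader has law $p_t$. Draw $X_t\sim q_t$, and then draw $\xi_t$ from $Q$ conditioned on its leader being $X_t$. On the event that the leader is $X$, the law of $\xi_t$ has density $q_t(X)/p_t(X)$ with respect to $Q$. Its divergence from $Q$ therefore equals $\mathrm{KL}(q_t\|p_t)$. By (1), this leader is $b$-informed.

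Let $\Gamma(x)=-\frac1\eta\max\{H(q):\bar q=x\}$, where $H$ is the entropy. This function is closed and convex, with range at most $\log|\mathcal K|/\eta$. The means $\bar q_t$ are the corresponding iterates of Lemma 11. Thus
$$\mathbb E[\mathcal R_T]\le\kappa D\,(1+\log|\mathcal K|/b)+T/\kappa,$$
which equals the stated bound.

Finally, strong convexity at a midpoint shows that $\mathcal K$ has diameter at most $\sqrt{8D}$. Hoeffding's lemma then bounds the regret of Exp2 by $\log|\mathcal K|/\eta+\eta DT$, and we optimize over $\eta$. $\blacksquare$

## Appendix A Supplementary Proofs

We use the bounded differences inequality: if changing the $i$-th of several independent variables changes $f$ by at most $d_i$, then
$$\mathbb Ee^{r(f-\mathbb Ef)}\le e^{r^2\sum_id_i^2/8}\qquad\text{for all real }r.$$

We also use the Donsker–Varadhan inequality. For jointly distributed $(Y,\omega)$ and $f\ge0$,
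$$\mathbb Ef(Y,\omega)\le I(Y;\omega)+\log\sup_y\mathbb E_\omega e^{f(y,\omega)},\tag{3}$$
where $\mathbb E_\omega$ uses the marginal law of $\omega$. Suppose that $\mathbb E_\omega e^{rU(y,\omega)}\le e^{vr^2}$ for all $y$ and $r$. Applying (3) to $r|U|$ and optimizing over $r>0$ gives
$$\mathbb E|U(Y,\omega)|\le2\sqrt{v\,(1+I(Y;\omega))}.\tag{4}$$

### A.1 The Adversary

All three lower bounds use one adversary. A hidden random variable $\omega$ determines two functions on $\mathcal K$:

- a *cost* $c=c_\omega\ge0$, which vanishes at some action;
- an *orientation* $o=o_\omega\in[-1,1]$, which takes both values $\pm1$.

**Lemma 12.** Let $\Lambda>0$, and let $\delta:[0,\infty)\to(0,\infty)$ be concave and nondecreasing. Put $W=\max\{2,\sqrt{192T\delta(b)}\}$. Assume the following.

**(a)** For $0\le a\le1/W$ and $|s|\le1$, the function $\Lambda(ac-so)$ is an admissible linear loss, up to an additive constant.

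**(b)** For $J>0$ and $|h|\le J$, there is a quantity $\Delta=\Delta(\xi,h,J,\omega)\ge0$ such that every maximizer $z^*$ of $\xi-Jc+ho$ satisfies
$$h\,o(z^*)\ge|h|\big(\tfrac12-c(z^*)\big)-J\Delta .$$

**(c)** For fixed $J$ and any random pair $(\xi,h)$ with $|h|\le J$, we have $\mathbb E\Delta\le\delta(I(\xi,h;\omega))$.

Then every $b$-informed leader has worst-case regret at least
$$\Lambda\max\Big\{\sqrt{T/2},\ \tfrac1{3000}\min\big\{T,\sqrt{T/\delta(b)}\big\}\Big\}.$$

*Proof.* Dividing losses and perturbations by $\Lambda$, we may take $\Lambda=1$. It suffices to bound the expected regret for a random loss sequence.

First use the losses $-s_to$ with independent uniform signs $s_t$. The player's expected loss is zero, so its regret is $\mathbb E|\sum_ts_t|\ge\sqrt{T/2}$. This proves the lemma if $T<64$ or $\delta(b)>1/3072$. We may therefore assume that $W^2\le T/16$.

*The losses.* The loss in round $t$ is $c/W-s_to$. Write $h_t=s_1+\dots+s_{t-1}$. Set $s_t=0$ for $t\le\lfloor T/2\rfloor$. In the remaining rounds, which we call *active*, set
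$$s_t=-\frac{h_t}{W^2}+\frac{\varepsilon_t}2\,\mathbf 1\{|h_t|\le W/2\}.$$
Here the $\varepsilon_t$ are independent uniform signs, independent of $\omega$. By induction, $|h_t|\le W$ and $|s_t|\le1$. By symmetry, $\mathbb Eh_t=0$.

In an active round, Markov's inequality gives
$$\mathbb Eh_{t+1}^2=(1-W^{-2})^2\,\mathbb Eh_t^2+\tfrac14\Pr(|h_t|\le W/2)\ge\mathbb Eh_t^2+\tfrac14-\frac{3\,\mathbb Eh_t^2}{W^2}.$$
There are at least $T/2$ active rounds, and $h_{T+1}^2\le T/16$. Summing yields $\sum_t\mathbb Eh_t^2\ge W^2T/48$. Since $|h_t|\le W$,
$$\sum_t\mathbb E|h_t|\ge WT/48.\tag{5}$$

*The regret.* Compare the player with an action of zero cost, chosen as a function of $\omega$. That action has expected total loss zero. The sign $\varepsilon_t$ is independent of $(\omega,h_t,X_t)$, so
$$\mathbb E[\mathcal R_T]\ge\sum_{t\text{ active}}\mathbb E\Big[\frac{c(X_t)}W+\frac{h_t\,o(X_t)}{W^2}\Big].\tag{6}$$

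The action $X_t$ maximizes $\xi_t-J_tc+h_to$, where $J_t=(t-1)/W$. In active rounds, $|h_t|\le W\le J_t\le T/W$.

Let $b_t=I(\xi_t;l_1,\dots,l_{t-1})$. Since $h_t$ is independent of $\omega$, data processing gives
$$I(\xi_t,h_t;\omega)=I(\xi_t;\omega\mid h_t)\le I(\xi_t;\omega,h_t)\le b_t .$$

Now apply (b) and (c). The term $c/W$ dominates $|h_t|c/W^2$, so the $t$-th summand in (6) is at least
$$\frac{\mathbb E|h_t|}{2W^2}-\frac{T\delta(b_t)}{W^3}.$$
Concavity gives $\sum_t\delta(b_t)\le T\delta(b)$. Together with (5),
$$\mathbb E[\mathcal R_T]\ge\frac T{96W}-\frac{T^2\delta(b)}{W^3}\ge\frac T{192W}.$$
Since $192^{3/2}<3000$, the lemma follows. $\blacksquare$

### A.2 Lower Bound in Terms of the Dimension

*Proof of Theorem 7.* For $n<10$, the full hypercube with random sign losses suffices. Otherwise let $m=2\lfloor n/5\rfloor$.

There is an absolute $\varphi\in(0,1]$ such that, for every even $m\ge4$, some cubic graph on $m$ vertices has at least $\varphi\min\{|S|,m-|S|\}$ edges leaving each vertex set $S$. For large $m$ this is due to Bollobás (1988), and connected graphs cover the remaining values. Fix such a graph.

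Each $z\in\{-1,+1\}^m$ defines an action with coordinates
$$X_v=\frac{1+z_v}2\ \text{ for vertices }v,\qquad X_{uv}=\frac{1+z_uz_v}2\ \text{ for edges }uv .$$
This uses $5m/2\le n$ coordinates. The others are zero.

Let $\omega$ be uniform on $\{-1,+1\}^m$, and define
$$o(z)=\frac{\omega^\top z}m,\qquad c(z)=\frac2{\varphi m}\,\#\{\text{edges }uv:\ z_uz_v\ne\omega_u\omega_v\}.$$
Then $c(\omega)=0$ and $o(\pm\omega)=\pm1$. Expansion, applied to $\{v:z_v\ne\omega_v\}$, gives
$$|o(z)|\ge1-c(z).\tag{7}$$

*Condition (a).* Take $\Lambda=\varphi m/2$. The required loss vector has entries $-\varphi s\omega_v$ on vertices and $-a\omega_u\omega_v$ on edges. All of them lie in $[-1,1]$.

*Condition (b).* Let
$$F(\omega)=\max_z\big[\xi(z)-Jc_\omega(z)+ho_\omega(z)\big].$$
Negating $\omega$ preserves $c$ and negates $o$. Hence $F(-\omega)\ge F(\omega)-2h\,o(z^*)$. In particular, if $h\,o(z^*)<0$, then $2|h\,o(z^*)|\le F(-\omega)-F(\omega)$. Whatever the sign of $h\,o(z^*)$, it follows that
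$$h\,o(z^*)\ge|h|\,|o(z^*)|-|F(\omega)-F(-\omega)| .$$
By (7), condition (b) holds with $\Delta=|U|$, where $U=(F(\omega)-F(-\omega))/J$.

*Condition (c).* Fix $\xi$ and $h$. Flipping one $\omega_v$ changes $c(z)$ by at most $6/(\varphi m)$ and $o(z)$ by at most $2/m$, for every $z$. It therefore changes $F$ by at most $8J/(\varphi m)$, regardless of $\xi$.

So $U$ has bounded differences $16/(\varphi m)$. It is odd in $\omega$ and hence has mean zero. Thus (4) applies with $v=32/(\varphi^2m)$, and we may take
$$\delta(b)=\frac{12}\varphi\sqrt{\frac{1+b}m}.$$
Since $m=\Theta(n)$, Lemma 12 gives the theorem. $\blacksquare$

### A.3 Lower Bound in Terms of the Number of Actions

*Proof of Theorem 8.* Actions are words $z$ of length $m$ over the alphabet $[m^2]\times\{-1,+1\}$. We encode $z$ by $m+1$ one-hot blocks. There is one block for each letter, and a final block of length $|\mathcal K|$ for the whole word. Note that $\log|\mathcal K|\le3m\log m$.

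For part 1, let $R$ be $m+1$ times the sum of the negative entropies of the blocks. By Pinsker's inequality and Cauchy–Schwarz, $R$ is $1$-strongly convex in $\|\cdot\|_1$. Its range is at most $2(m+1)\log|\mathcal K|$.

For part 2, let $\omega=(x,\gamma)$. Here $x\in\{-1,+1\}^{m\times m^2}$ is uniform, and the $\gamma(z)$ are independent standard Gumbel variables, independent of $x$. For a word with letters $z_v=(i_v,e_v)$, put
$$o(z)=\frac1m\sum_ve_vx_{v,i_v},\qquad A^\pm=\{z:o(z)=\pm1\}.$$
Let $\lambda=\frac18\log m$, and let $d$ be the Hamming distance between words. Define
$$\theta(z)=\max_{y\in A^+\cup A^-}\big[\gamma(y)-\lambda d(y,z)\big],\qquad c(z)=\frac{2(\max\theta-\theta(z))}{\lambda m}.$$
Then $0\le c\le2$, and $c$ vanishes at a maximizer of $\theta$.

*Condition (b).* Put $\tau=2J/(\lambda m)$, so that $z^*$ maximizes $\xi+\tau\theta+ho$. Call the maximum value $V$. Define
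$$\hat\xi(y)=\max_z\Big[\xi(z)-\Big(\tau\lambda+\frac{2|h|}m\Big)d(y,z)\Big],\qquad G^\pm=\max_{y\in A^\pm}\big[\hat\xi(y)+\tau\gamma(y)\big].$$

Let $y$ lie in the set $A^\pm$ whose sign is that of $h$. Then $h\,o(z)\ge|h|(1-2d(y,z)/m)$ for all $z$. Consequently
$$V\ge\min\{G^+,G^-\}+|h| .$$

Next, let $y^*$ attain $\theta(z^*)$, and put $d^*=d(y^*,z^*)$. Then
$$V\le\max\{G^+,G^-\}+\frac{2|h|d^*}m+h\,o(z^*).$$
Since $\gamma(y^*)\le\max\theta$, we also have $c(z^*)\ge2d^*/m$. Combining these three inequalities gives
$$h\,o(z^*)\ge|h|(1-c(z^*))-|G^+-G^-| .$$
We take $\Delta=|G^+-G^-|/J$.

*Condition (c).* Fix $\xi$ and $h$, which fixes $\hat\xi$. Let
$$\Phi(x)=\log\sum_{y\in A^+(x)}e^{\hat\xi(y)/\tau}.$$
The sets $A^+(x)$ and $A^-(x)=A^+(-x)$ are disjoint. By max-stability of the Gumbel law,
$$G^\pm/\tau=\Phi(\pm x)+\gamma^\pm,$$
where $\gamma^+$ and $\gamma^-$ are independent standard Gumbels, independent of $x$.

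Because $|h|\le J$, changing one letter of $y$ changes $e^{\hat\xi(y)/\tau}$ by a factor of at most $e^{2\lambda}=m^{1/4}$. There are $m^2$ possible values of $i_v$. The words with any one given value therefore carry at most a fraction $m^{1/4}/m^2$ of the sum defining $\Phi$.

Flipping $x_{v,i}$ affects only the terms with $i_v=i$, and multiplies each by at most $m^{1/4}$. So it increases $\Phi$ by at most $m^{-3/2}$. The same holds for the reverse flip.

The odd function $U=\Phi(x)-\Phi(-x)$ thus depends on $m^3$ signs, with bounded differences $2m^{-3/2}$. Hence $\mathbb Ee^{rU}\le e^{r^2/2}$. Using $\mathbb Ee^{(\gamma^+-\gamma^-)/2}=\pi/2$, we obtain
$$\mathbb E_\omega\exp\Big(\frac{|G^+-G^-|}{2\tau}\Big)\le\pi e^{1/8}<e^2 .$$
For random $(\xi,h)$, inequality (3) now gives
$$\mathbb E\Delta\le\frac{4\,(I(\xi,h;\omega)+2)}{\lambda m}.$$
So we may take $\delta(b)=192(1+b)/\log|\mathcal K|$.

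*Condition (a).* Take $\Lambda=m$. Put loss $-sex_{v,i}$ on letter $(i,e)$ of block $v$. Put loss $ma\,c(z)$ on coordinate $z$ of the final block. The assumption $T\ge m^2\log|\mathcal K|$ ensures $W\ge2m$, so all entries lie in $[-1,1]$.

Lemma 12 now proves part 2. $\blacksquare$

On this set, Theorem 6 exceeds the lower bound by a factor $O(\sqrt{\log m})=O(\sqrt{\log\log|\mathcal K|})$. This completes the proof of Proposition 3.

### A.4 Ensembles

*Proof of Corollary 9.* The lower bound follows from Theorem 4(4) and Theorem 7.

For the upper bound, we simulate ShiftLeader with $b=\frac12\log M$. In each round, draw $M$ independent linear perturbations from $Q=N(0,\sigma^2I_n)$. The selection rule computes $y_{k+1}$ and aims at the law $P=N(-\kappa(y_{k+1}-\bar x),\sigma^2I_n)$. The density $r=dP/dQ$ satisfies
$$\mathbb E_P[r]=\exp\big(\kappa^2\|y_{k+1}-\bar x\|_2^2/\sigma^2\big)\le e^b.$$

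Put $B=2Te^b$. Accept each candidate with probability $\min\{1,r/B\}$, and select the first accepted one. If none is accepted, select arbitrarily.

By Markov's inequality, $P(r>B)\le1/(2T)$. An accepted candidate is therefore within total variation distance $1/(2T)$ of $P$, and each candidate is accepted with probability at least $1/(2B)$. All candidates are rejected with probability at most
$$e^{-M/(2B)}\le\frac{2B}M=\frac{4T}{\sqrt M}\le\frac1T .$$
The regret thus exceeds the bound of Theorem 5 by at most $2n$. $\blacksquare$

### A.5 The Sphere

*Proof of Theorem 10.* Let $\omega$ be Haar distributed on $SO(d)$, with first two columns $u$ and $u'$. Put
$$c(v)=1-(u^\top v)^2-(u'^\top v)^2,\qquad o(v)=(u^\top v)^2-(u'^\top v)^2 .$$
Condition (a) holds with $\Lambda=1/2$. Define $F(\omega)$ as in Section A.2.

For $j=0,1,2,3$, obtain $\omega_j$ by rotating $(u,u')$ through the angle $j\pi/4$. Each $\omega_j$ is Haar distributed and has the same cost $c$. For each $v$ there is an angle $\psi$ with
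$$o_{\omega_j}(v)=(1-c(v))\cos(\psi-j\pi/2).$$
Hence some $j$ satisfies $h\,o_{\omega_j}(v)\ge|h|(1-c(v))/\sqrt2$. At a maximizer $v^*$, we also have
$$F(\omega_j)\ge F(\omega)+h\,o_{\omega_j}(v^*)-h\,o_\omega(v^*).$$
Thus (b) holds with $\Delta=\sum_{j=1}^3|F(\omega_j)-F(\omega)|/J$.

For fixed $\xi$ and $h$, the function $F/J$ is $6$-Lipschitz in the Frobenius norm. Concentration on $SO(d)$ states that an $L$-Lipschitz function $f$ satisfies
$$\mathbb Ee^{r(f-\mathbb Ef)}\le e^{Cr^2L^2/d}$$
for an absolute constant $C$ (Gromov and Milman, 1983). Each difference in $\Delta$ has mean zero. So (4) gives (c) with $\delta(b)=C'\sqrt{(1+b)/d}$ for an absolute $C'$, and Lemma 12 finishes the proof. $\blacksquare$
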